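# A SHARP CURVATURE THRESHOLD FOR VISCOSITY APPROXIMATION OF EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We extend the viscosity theorem of Chang, Cho and Kim, on common solutions of a monotone equilibrium problem and a nonexpansive fixed point problem, from Hilbert spaces to complete CAT($\kappa$) spaces, of diameter less than $\pi/(2\sqrt\kappa)$ if $\kappa>0$. Assume that a common solution exists. Under the usual conditions on the parameters, the iterates converge strongly if the Lipschitz constant $k$ of the viscosity mapping $f$ is less than the infimum of $\operatorname{cs}(d(x,f(x)))$, and the domain is bounded when $k\ge1$. Here $\operatorname{cs}(t)$ is $\cos(\sqrt\kappa\,t)$, $1$ or $\cosh(\sqrt{-\kappa}\,t)$ according to the sign of $\kappa$. This threshold cannot be raised for any $\kappa$. For $\kappa<0$ and a bounded domain, convergence also holds for every nonexpansive $f$ that fixes no common solution.

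**AMS (MOS) Subject Classification.** 47H09, 47H10, 47J25, 53C23

## 1. INTRODUCTION AND PRELIMINARIES

In all that follows, $\kappa$ is a real number, $(X,d)$ is a complete CAT($\kappa$) space, with $\operatorname{diam}X<\pi/(2\sqrt\kappa)$ if $\kappa>0$, and $C$ is a nonempty closed convex subset of $X$. Given $\phi:C\times C\to\mathbb R$, the *equilibrium problem* asks for a point $x^*\in C$ with

$$\phi(x^*,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $EP(\phi)$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$. Convex minimization and variational inequalities are instances of (1.1); see Blum and Oettli [2].

In a Hilbert space, Takahashi and Takahashi [17] combined the resolvents of [2, 5] with the viscosity method of Moudafi [13]. Chang, Cho and Kim [4, Theorem 2.1] studied a relaxed scheme, which is the Hilbert space form of (2.1) below. For a nonexpansive $T$ with $\Omega=F(T)\cap EP(\phi)\neq\emptyset$ and a contraction $f$, they proved strong convergence to the point $x^*=P_\Omega f(x^*)$. Two of their conditions, $\alpha_n/\alpha_{n+1}\to1$ and $r_{n+1}-r_n\to0$, can be removed by the technique of Maingé [12]. Recently, Sulaver [16] found sharp conditions for vanishing resolvent parameters in a related scheme.

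Outside Hilbert spaces, the first question is which $f$ may be used. For $\phi=0$ and $\kappa=0$, every contraction is admissible [8, 18]; see Kohlenbach and Pinto [11] for Meir–Keeler mappings. For $\kappa>0$, projections are no longer nonexpansive. The closest result known to us, due to Piątek [15], treats $\phi=0$ under a smallness condition that keeps the constant of $f$ below $1/2$. Equilibrium resolvents in geodesic spaces were constructed by Kimura and Kishi [10] and Kimura [9] under an additional compactness hypothesis, the convex hull finite property.

The aim of this paper is to prove the theorem of [4] for every $\kappa$, with the best possible bound on the Lipschitz constant $k$ of $f$ and without that hypothesis. The bound is $\operatorname{cs}(d(x,f(x)))$. For $\kappa>0$ it tends to $1$ as the displacement of $f$ tends to $0$. For $\kappa<0$ it exceeds $1$ wherever $f(x)\ne x$, so on bounded domains $f$ need not be a contraction. In particular, we obt strong convergence for the hierarchical fixed point problem of Moudafi and Maingé [14], in which $f$ is merely nonexpansive, provided that $\kappa<0$, $C$ is bounded and $F(f)\cap\Omega=\emptyset$. In a Hilbert space our condition reads $k<1$, and we recover [4, Theorem 2.1] without the two conditions above. We claim no novelty for that special case.

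We now fix the notation and prove the lemmas that we need. Our reference for CAT($\kappa$) spaces and the model spaces $M^n_\kappa$ is [3].

The point of the segment $[x,z]$ at distance $t\,d(x,z)$ from $z$ is written $tx\oplus(1-t)z$. Put

$$\operatorname{cs}(t)=\begin{cases}\cos(\sqrt\kappa\,t),&\kappa>0,\\ 1,&\kappa=0,\\ \cosh(\sqrt{-\kappa}\,t),&\kappa<0,\end{cases}\qquad \operatorname{sn}(t)=\int_0^t\operatorname{cs},\qquad c(t)=\int_0^t\operatorname{sn},$$

so that $\operatorname{cs}=1-\kappa c$, and abbreviate $c(x,y)=c(d(x,y))$. Let $\gamma=1$ if $\kappa\le0$ and $\gamma=\operatorname{cs}(\operatorname{diam}X)$ if $\kappa>0$. Then $\operatorname{cs}(d(x,y))\ge\gamma>0$ on $X$. Define

$$\langle x,y\rangle_z=c(x,z)+c(y,z)-\kappa\,c(x,z)c(y,z)-c(x,y).$$

In a Hilbert space this is $\langle x-z,y-z\rangle$. By the law of cosines, it equals $\operatorname{sn}(d(x,z))\operatorname{sn}(d(y,z))$ times the cosine of the comparison angle at $z$. It is symmetric in $x,y$, and

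$$\langle x,y\rangle_z=c(x,z)-c(x,y)+\operatorname{cs}(d(x,z))\,c(y,z). \tag{1.2}$$

Hence

$$\langle x,y\rangle_z\le0\ \Longrightarrow\ c(x,y)\ge c(x,z)+\gamma c(y,z)\ \text{ and }\ c(x,y)\ge c(y,z)+\gamma c(x,z). \tag{1.3}$$

If $\ell=d(x,z)>0$ and $v=tx\oplus(1-t)z$, then

$$c(v,y)\le c(z,y)+c(t\ell)\operatorname{cs}(d(z,y))-\frac{\operatorname{sn}(t\ell)}{\operatorname{sn}(\ell)}\langle x,y\rangle_z, \tag{1.4}$$

$$c(v,y)\le t\,c(x,y)+(1-t)c(z,y)-\frac\gamma2t(1-t)\ell^2. \tag{1.5}$$

Indeed, in $M^2_\kappa$ formula (1.4) is an equality, and the second derivative of $c(v,y)$ with respect to arc length is $\operatorname{cs}(d(v,y))\ge\gamma$. The CAT($\kappa$) inequality transfers both estimates to $X$.

We impose on $\phi$ the geodesic form of the conditions in [4]:

(A1) $\phi(x,x)=0$ for $x\in C$;

(A2) $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\to0+}\phi(tz\oplus(1-t)x,y)\le\phi(x,y)$ for $x,y,z\in C$;

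(A4) each $\phi(x,\cdot)$ is lower semicontinuous and convex along segments.

The first lemma collects standard facts; compare [3, 7].

**Lemma 1.1.** *Let $K\subset X$ be nonempty, closed and convex.*

(1) *Each $x\in X$ has a unique nearest point $P_Kx$ in $K$, and $\langle x,y\rangle_{P_Kx}\le0$ for $y\in K$.*

(2) *For a bounded sequence $\{y_n\}$, the function $z\mapsto\limsup_n c(z,y_n)$ has a unique minimizer on $K$.*

(3) *A family of closed convex sets with the finite intersection property, one of which is bounded, has nonempty intersection.*

(4) *Let $\{p_n\},\{q_n\},\{y_n\}$ be bounded and $m_n\in[p_n,q_n]$. If $d(y_n,p_n)\le d(m_n,p_n)+o(1)$ and $d(y_n,q_n)\le d(m_n,q_n)+o(1)$, then $d(y_n,m_n)\to0$.*

**Proof.** By (1.5), minimizing sequences in (1) and (2) are Cauchy, which gives existence and uniqueness. For the inequality in (1), apply (1.4) on $[P_Kx,y]$ and let $t\to0+$.

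For (3), fix $x$ and let $L$ run through the finite intersections that include the bounded member. The numbers $c(x,P_Lx)$ form a bounded increasing net. By (1) and (1.3), the net $P_Lx$ is Cauchy, and its limit lies in every member.

For (4), triangle comparison reduces the claim to bounded configurations in $M^2_\kappa$. Any limit configuration has $m\in[p,q]$, $d(y,p)\le d(m,p)$ and $d(y,q)\le d(m,q)$. Uniqueness of segments gives $y=m$. ∎

For a mapping $g$, put $\operatorname{lip}g(x)=\limsup_{y\to x}d(g(y),g(x))/d(y,x)$, with value $0$ at isolated points. If $\operatorname{lip}g\le q$ on a convex set, then $g$ is $q$-Lipschitz there.

The next lemma is a comparison form of the classical formula for Saccheri quadrilaterals. Related estimates for $\kappa>0$ appear in [1].

**Lemma 1.2.** *Let $K\subset X$ be nonempty, closed and convex. For $x,y\in X$,*

$$\operatorname{cs}(d(x,K))\operatorname{cs}(d(y,K))\,c(P_Kx,P_Ky)\le c(x,y).$$

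*Consequently $\operatorname{lip}P_K(x)\le1/\operatorname{cs}(d(x,K))$.*

**Proof.** Let $p=P_Kx$, $q=P_Ky$ and $h=d(p,q)$. We may assume $h>0$. By the four-point condition [3, Proposition II.1.11], there is a quadrilateral $\bar x\bar y\bar q\bar p$ in $M^2_\kappa$ with the same side lengths as $xyqp$ and with diagonals at least as long. Lemma 1.1(1) then gives $\langle\bar x,\bar q\rangle_{\bar p}\le0$ and $\langle\bar y,\bar p\rangle_{\bar q}\le0$.

Use Fermi coordinates along the line through $\bar p=(0,0)$ and $\bar q=(h,0)$. The two inequalities say that $\bar x=(-s,t)$ and $\bar y=(h+s',t')$ with $s,s'\ge0$. The distance formula in these coordinates gives

$$\operatorname{cs}(d(x,K))=\operatorname{cs}(s)\operatorname{cs}(t),\qquad \operatorname{cs}(d(y,K))=\operatorname{cs}(s')\operatorname{cs}(t'),$$

$$c(x,y)=c(t-t')+\operatorname{cs}(t)\operatorname{cs}(t')\,c(s+h+s').$$

It suffices to check that $c(s+h+s')\ge\operatorname{cs}(s)\operatorname{cs}(s')c(h)$. This is clear for $\kappa=0$. For $\kappa>0$ we have $s,s',h<\pi/(2\sqrt\kappa)$, so $s+h+s'\in[h,2\pi/\sqrt\kappa-h]$ and $c(s+h+s')\ge c(h)$. For $\kappa<0$,

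$$\operatorname{cs}(s+h+s')-1\ge\operatorname{cs}(s)\operatorname{cs}(s')\operatorname{cs}(h)-1\ge\operatorname{cs}(s)\operatorname{cs}(s')(\operatorname{cs}(h)-1).$$

The last assertion follows because $c(t)\sim t^2/2$ as $t\to0$. ∎

We construct the resolvent by the averaging argument used in extension theorems for monotone sets [6], followed by Minty's argument.

**Lemma 1.3.** *Let $\phi$ satisfy* (A1)–(A4). *For $x\in X$ and $r>0$ there is a unique $u\in C$ such that*

$$\phi(u,y)+\frac1r\big(c(x,y)-c(x,u)\big)\ge0,\quad\forall y\in C. \tag{1.6}$$

*Moreover:*

(1) $c(u,p)\le c(x,p)-\gamma c(x,u)$ *for $p\in EP(\phi)$;*

(2) $\phi(y,u)\le r^{-1}d(u,y)\operatorname{sn}(d(x,u))$ *for $y\in C$;*

(3) $EP(\phi)=\{p\in C:\phi(y,p)\le0\ \forall y\in C\}$.

**Proof.** Put $\psi(y,z)=r\phi(y,z)+c(x,z)-c(x,y)$. This function satisfies (A1)–(A4) and is strictly convex in $z$. We claim that the closed convex sets

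$$M(y,\varepsilon)=\{z\in C:\psi(y,z)\le\varepsilon\},\qquad y\in C,\ \varepsilon>0,$$

have the finite intersection property. Given $y_1,\dots,y_m\in C$, the set

$$U=\{\xi\in\mathbb R^m:\text{some }z\in C\text{ satisfies }\psi(y_i,z)\le\xi_i\text{ for all }i\}$$

is convex, and $U+\mathbb R^m_+=U$. If $(\varepsilon,\dots,\varepsilon)\notin U$, separation gives a probability vector $\mu$ with $\sum_i\mu_i\xi_i\ge\varepsilon$ on $U$. In particular $\sum_i\mu_i\psi(y_i,y_j)\ge\varepsilon$ for every $j$. Thus $\sum_{i,j}\mu_i\mu_j\psi(y_i,y_j)\ge\varepsilon$, contrary to (A2). This proves the claim.

Each $M(y,\varepsilon)$ is bounded. This needs proof only for $\kappa\le0$. Lower semicontinuity gives $\phi(y,\cdot)\ge-1$ on a closed ball of some radius $\eta>0$ about $y$. Convexity then gives $\phi(y,z)\ge-1-d(y,z)/\eta$ on $C$, whereas $c(t)\ge t^2/2$.

By Lemma 1.1(3), some $u\in C$ satisfies $\psi(y,u)\le0$ for all $y\in C$. For $y_t=ty\oplus(1-t)u$,

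$$0=\psi(y_t,y_t)\le t\psi(y_t,y)+(1-t)\psi(y_t,u)\le t\psi(y_t,y).$$

By (A3), $\psi(u,y)\ge0$, which is (1.6). The same argument for $\phi$, together with (A2), proves (3). If $u'\neq u$ were another solution, then $\psi(u,u')=0$ by (A2), and $\psi(u,\cdot)$ would be negative at the midpoint of $[u,u']$. Hence $u$ is unique.

Finally, let $h=d(u,y)>0$. Insert $y_t$ in (1.6), use (A4) and (1.4), divide by $t$ and let $t\to0+$. We obtain

$$r\phi(u,y)\ge\frac{h}{\operatorname{sn}(h)}\langle x,y\rangle_u. \tag{1.7}$$

With (A2), this gives (2). For $p\in EP(\phi)$ it gives $\langle x,p\rangle_u\le0$, and (1) follows from (1.3). ∎

In a Hilbert space, (1.7) is the resolvent inequality of [4, 5], and it implies (1.6). So the two definitions agree there.

**Lemma 1.4.** *Let $\phi$ satisfy* (A1)–(A4), *let $T:C\to X$ be nonexpansive, and let $\Omega=F(T)\cap EP(\phi)\ne\emptyset$. Then $\Omega$ is closed and convex. Suppose that $\{v_n\}\subset C$ is bounded, $d(v_n,Tv_n)\to0$, and $\limsup_n\phi(y,v_n)\le0$ for every $y\in C$. Then*

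$$\liminf_{n\to\infty}d(x,v_n)\ge d(x,\Omega),\quad\forall x\in X.$$

**Proof.** The closed set $F(T)$ is convex by Lemma 1.1(4), and $EP(\phi)$ is closed and convex by Lemma 1.3(3).

Pass to a subsequence along which $d(x,v_n)$ tends to its lower limit $\ell$. Let $w$ minimize $\Phi(z)=\limsup_nc(z,v_n)$ on $X$. If a closed convex set $K$ contains $v_n$ for all large $n$, then $\Phi(P_Kw)\le\Phi(w)$ by (1.3), so $w\in K$. Apply this to $C$, to the sets $\{\phi(y,\cdot)\le\varepsilon\}$, and to the closed balls of radius $\ell+\varepsilon$ about $x$. We get $w\in EP(\phi)$ and $d(x,w)\le\ell$. Finally $\Phi(Tw)\le\Phi(w)$, so $Tw=w$. ∎

## 2. MAIN RESULTS

We begin with the general convergence theorem.

**Theorem 2.1.** *Let $X$ be a complete CAT($\kappa$) space, with $\operatorname{diam}X<\pi/(2\sqrt\kappa)$ if $\kappa>0$, and let $C\subset X$ be nonempty, closed and convex. Let $\phi$ satisfy* (A1)–(A4), *and let $T:C\to X$ be nonexpansive with $\Omega=F(T)\cap EP(\phi)\neq\emptyset$. Let $f:C\to X$ be $k$-Lipschitz, and assume:*

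(F1) $k\le\operatorname{cs}(d(x,f(x)))$ *for all $x\in C$;*

(F2) $k<\operatorname{cs}(d(x,f(x)))$ *for all $x\in\Omega$, and $k<\inf_{x\in\Omega}\operatorname{cs}(d(x,f(x)))$ if $k>1$;*

(F3) *$C$ is bounded or $k<1$.*

*Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{r_n\}$ satisfy:*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<a\le\beta_n\le b<1$ *for all $n$;*

(iii) $r_n\ge r>0$ *for all $n$.*

*Starting from any $x_0\in X$, define $u_n\in C$ and $x_{n+1}$ by*

$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\big(c(x_n,y)-c(x_n,u_n)\big)\ge0,\quad\forall y\in C,\\[1mm] z_n=\alpha_nf(u_n)\oplus(1-\alpha_n)Tu_n,\\ x_{n+1}=\beta_nx_n\oplus(1-\beta_n)z_n.\end{cases} \tag{2.1}$$

*Then there is exactly one point $x^*$ with $x^*=P_\Omega f(x^*)$, and both $\{x_n\}$ and $\{u_n\}$ converge to it in the metric of $X$.*

**Proof.** The proof has six steps. Put

$$\lambda=\sqrt{\max\{-\kappa,0\}},\qquad q(x)=\frac{k}{\operatorname{cs}(d(x,f(x)))}.$$

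The function $q$ is continuous, $q\le1$ on $C$, and $q<1$ on $\Omega$.

**(I) The mapping $P_\Omega f$ has a fixed point.**

Let $K\subset C$ be closed and convex, and let $x\in K$. Then

$$\operatorname{lip}(P_Kf)(x)\le\frac{k}{\operatorname{cs}(d(f(x),K))}\le q(x)\,e^{\lambda d(x,P_Kf(x))}. \tag{2.2}$$

The first inequality is Lemma 1.2. For $\kappa\ge0$, the second follows from $d(f(x),K)\le d(f(x),x)$. For $\kappa<0$, it follows from $d(f(x),x)\le d(f(x),K)+d(x,P_Kf(x))$ and $\cosh(s+t)\le e^t\cosh s$ for $s,t\ge0$.

If $\kappa\le0$ and $k<1$, then $P_\Omega f$ is a contraction of $\Omega$. By (F2), this covers the case $\kappa=0$.

If $\kappa>0$, or if $\kappa<0$ and $k=1$, then $\Omega$ is bounded and $P_\Omega f$ is nonexpansive on $\Omega$ by (2.2). Apply Lemma 1.1(2) on $\Omega$ to an orbit of $P_\Omega f$. The image of the minimizer is again a minimizer, so the minimizer is a fixed point.

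It remains to treat $k>1$, where we use continuation in the constraint set. Here $\kappa<0$, $\Omega$ is bounded, and $q_0=\sup_\Omega q<1$. Choose $\eta>0$ with $q_1=q_0e^{\lambda(2+k)\eta}<1$. Fix $p\in\Omega$ and put $\Omega_t=\{y\in\Omega:d(y,p)\le t\}$.

Suppose that $x=P_{\Omega_s}f(x)$. Let $\tau>0$, $K=\Omega_{s+\tau}$ and $y=P_Kf(x)$. Some $y'\in\Omega_s$ satisfies $d(y,y')\le\tau$. By (1.3),

$$c(x,y)\le c(f(x),x)-c(f(x),y)\le c(f(x),y')-c(f(x),y)\le M_0\tau,$$

where $M_0$ is independent of $s$ and $\tau$. We can therefore fix $\tau$, independently of $s$, so that $d(x,y)\le(1-q_1)\eta$.

Let $B=\{x'\in K:d(x',x)\le\eta\}$. Since $P_K$ is nonexpansive, $d(x',P_Kf(x'))\le(2+k)\eta$ on $B$. By (2.2), $P_Kf$ is $q_1$-Lipschitz on $B$. It thus maps $B$ into itself and has a fixed point. Starting from $\Omega_0=\{p\}$, we reach $\Omega$ in finitely many steps.

From now on, $x^*$ denotes a fixed point of $P_\Omega f$.

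**(II) An estimate along segments, and uniqueness.**

We claim that for $0<\varepsilon\le R$ there is $\eta>0$ with the following property. If $u\in C$, $\varepsilon\le d(x^*,u)\le R$ and $\sigma=[x^*,u]$, then

$$d(x^*,P_\sigma f(x^*))\le\eta\ \Longrightarrow\ d(u,P_\sigma f(u))\ge\eta. \tag{2.3}$$

Since $q(x^*)<1$, there are $\delta>0$ and $t_0\in(0,\varepsilon)$ such that $q\le1-2\delta$ within distance $t_0$ of $x^*$. Choose $\theta>0$ with

$$\theta\le\delta t_0/4,\qquad\lambda\theta\le1,\qquad(1-2\delta)e^{\lambda\theta}\le1-\delta,$$

and put $\eta=\theta e^{-(2\lambda+1)R}$.

Parametrize $\sigma$ by arc length as $\omega:[0,L]\to\sigma$, with $\omega(0)=x^*$. Define a continuous function $g$ by

$$P_\sigma f(\omega(t))=\omega(t-g(t)).$$

By (2.2), its lower right Dini derivative satisfies $D_+g(t)\ge1-q(\omega(t))e^{\lambda|g(t)|}$. Hence, whenever $|g(t)|\le\theta$,

$$D_+g(t)\ge\delta\quad(0\le t<t_0),\qquad D_+g(t)\ge-2\lambda|g(t)|\quad(t_0\le t<L). \tag{2.4}$$

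Consider the continuous barrier

$$h(t)=\theta\Big(\frac{2t}{t_0}-1\Big)\quad(0\le t\le t_0),\qquad h(t)=\theta e^{-(2\lambda+1)(t-t_0)}\quad(t\ge t_0).$$

We have $|h|\le\theta$, and the hypothesis of (2.3) gives $g(0)\ge-\eta\ge h(0)$. By (2.4), $D_+(g-h)(t)>0$ at every $t<L$ with $g(t)=h(t)$. Therefore $g\ge h$ on $[0,L]$. In particular $d(u,P_\sigma f(u))=g(L)\ge\eta$, which proves (2.3).

If $u\neq x^*$ were another fixed point of $P_\Omega f$, then $\sigma=[x^*,u]\subset\Omega$, and $P_\sigma f$ would fix both endpoints. This contradicts (2.3), so $x^*$ is unique.

**(III) Boundedness and a basic inequality.**

By Lemma 1.3, the scheme is well defined and

$$d(Tu_n,x^*)\le d(u_n,x^*)\le d(x_n,x^*). \tag{2.5}$$

Also $d(x_{n+1},x^*)\le\max\{d(x_n,x^*),d(z_n,x^*)\}$ by (1.5). If $C$ is bounded, then so is $\{z_n\}$, and hence so is $\{x_n\}$. Otherwise $\kappa\le0$ and $k<1$, and convexity of the distance gives

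$$\begin{aligned}d(z_n,x^*)&\le\big(1-\alpha_n(1-k)\big)d(x_n,x^*)+\alpha_nd(f(x^*),x^*)\\&\le\max\Big\{d(x_n,x^*),\frac{d(f(x^*),x^*)}{1-k}\Big\}.\end{aligned}$$

In both cases $x^*$, $f(x^*)$ and all the points $x_n,u_n,z_n,Tu_n,f(u_n)$ lie in a convex set of finite diameter $R$.

Put $s_n=c(x_n,x^*)$. Since $d(z_n,Tu_n)\le\alpha_nR$, Lemma 1.3(1) gives a constant $M$ with

$$c(z_n,x^*)\le s_n-\gamma c(x_n,u_n)+M\alpha_n.$$

By (1.5) and (ii),

$$s_{n+1}\le s_n-\gamma(1-b)\Big(c(x_n,u_n)+\frac a2d(x_n,z_n)^2\Big)+M\alpha_n. \tag{2.6}$$

**(IV) Subsequences with vanishing residuals.**

Put $\sigma_n=[x^*,u_n]$. We show that along any subsequence on which

$$d(x_n,u_n)\to0\quad\text{and}\quad d(u_n,Tu_n)\to0, \tag{2.7}$$

the points $v_n=P_{\sigma_n}f(x^*)$ converge to $x^*$.

We have $d(Tv_n,x^*)\le d(v_n,x^*)$ and $d(Tv_n,u_n)\le d(v_n,u_n)+o(1)$. So $d(v_n,Tv_n)\to0$ by Lemma 1.1(4). For $y\in C$, condition (A4), Lemma 1.3 and (iii) give

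$$\phi(y,v_n)\le\max\{\phi(y,x^*),\phi(y,u_n)\}\le o(1).$$

Lemma 1.4 now yields $\liminf d(f(x^*),v_n)\ge d(f(x^*),x^*)$. On the other hand, (1.3) gives

$$\gamma c(v_n,x^*)\le c(f(x^*),x^*)-c(f(x^*),v_n).$$

Hence $v_n\to x^*$.

**(V) Descent away from $x^*$.**

We claim that for every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that

$$n\ge n_0,\quad d(x_n,x^*)\ge\varepsilon\ \Longrightarrow\ s_{n+1}\le s_n-\delta\alpha_n. \tag{2.8}$$

If not, there is a subsequence $n=n_j$ with

$$d(x_n,x^*)\ge\varepsilon,\qquad s_{n+1}>s_n-\alpha_n/j. \tag{2.9}$$

For the rest of this step we work along this subsequence, with $j$ large. By (2.6), $d(x_n,u_n)\to0$ and $d(x_n,z_n)\to0$, so (2.7) holds. In particular $d(u_n,x^*)\ge\varepsilon/2$.

Put $y_n=P_{\sigma_n}f(u_n)$. By step (IV) and (2.3), there is $\eta>0$ with $d(y_n,u_n)\ge\eta$. Since $c(f(u_n),y_n)\le c(f(u_n),u_n)$, formula (1.2) gives

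$$\langle f(u_n),y_n\rangle_{u_n}\ge\gamma c(\eta).$$

The viscosity step starts at $Tu_n$, so we transfer this estimate to $[x^*,Tu_n]$. Let $m_n$ be the point of that segment with

$$d(x^*,m_n)=\min\{d(x^*,y_n),\,d(x^*,Tu_n)\}.$$

By (2.7), $d(y_n,x^*)=d(m_n,x^*)+o(1)$ and $d(y_n,Tu_n)=d(m_n,Tu_n)+o(1)$. Thus $d(y_n,m_n)\to0$ by Lemma 1.1(4). The bracket is uniformly continuous on bounded sets, so

$$\langle f(u_n),m_n\rangle_{Tu_n}\ge\tfrac12\gamma c(\eta).$$

In particular $\ell_n=d(f(u_n),Tu_n)>0$. As $\ell_n\le R$, the ratio $\operatorname{sn}(\alpha_n\ell_n)/\operatorname{sn}(\ell_n)$ is at least a fixed positive multiple of $\alpha_n$, while $c(\alpha_n\ell_n)=O(\alpha_n^2)$. Hence (1.4) gives

$$c(z_n,m_n)\le c(Tu_n,m_n)-\delta_1\alpha_n.$$

Here and below, the $\delta_i$ are positive constants independent of $j$. The function $c$ is increasing and Lipschitz on $[0,R]$, so $d(z_n,m_n)\le d(Tu_n,m_n)-\delta_2\alpha_n$. Since $m_n\in[x^*,Tu_n]$, the triangle inequality and (2.5) yield

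$$d(z_n,x^*)\le d(Tu_n,x^*)-\delta_2\alpha_n\le d(x_n,x^*)-\delta_2\alpha_n.$$

As $c'\ge\operatorname{sn}(\varepsilon/2)$ on $[\varepsilon/2,R]$, it follows that $c(z_n,x^*)\le s_n-\delta_3\alpha_n$. By (1.5),

$$s_{n+1}\le s_n-(1-b)\delta_3\alpha_n.$$

This contradicts (2.9) for large $j$, and (2.8) is proved.

**(VI) Convergence.**

Fix $\varepsilon>0$, with $\varepsilon<\pi/(2\sqrt\kappa)$ if $\kappa>0$. Since $\sum\alpha_n=\infty$, (2.8) shows that $s_n<c(\varepsilon)$ for infinitely many $n$. By (2.6) and (2.8),

$$s_{n+1}\le\max\{s_n,\ c(\varepsilon)+M\alpha_n\},\quad\forall n\ge n_0.$$

Hence $\limsup s_n\le c(\varepsilon)$. Letting $\varepsilon\to0$ gives $x_n\to x^*$, and $u_n\to x^*$ by (2.5). ∎

We now state the consequences according to the sign of the curvature.

**Theorem 2.2.** *Let $X,C,\phi,T$ and the parameters be as in Theorem 2.1, and let $f:C\to X$ be $k$-Lipschitz. Suppose that either $\kappa\le0$ and $k<1$, or $\kappa>0$ and*

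$$k<\cos\Big(\sqrt\kappa\,\sup_{x\in C}d(x,f(x))\Big).$$

*Then the sequence (2.1) converges to the unique point $x^*=P_\Omega f(x^*)$.*

**Proof.** In both cases $k<1$ and (F1)–(F3) hold. ∎

For a Hilbert space $X$, this contains [4, Theorem 2.1].

**Theorem 2.3.** *Let $X,C,\phi,T$ and the parameters be as in Theorem 2.1, with $\kappa<0$ and $C$ bounded. Suppose that $f:C\to X$ satisfies one of the following:*

(1) *$f$ is nonexpansive and $F(f)\cap\Omega=\emptyset$;*

(2) *$f$ is $k$-Lipschitz with $k<\cosh\big(\sqrt{-\kappa}\,\inf_{x\in C}d(x,f(x))\big)$.*

*Then the sequence (2.1) converges to the unique point $x^*=P_\Omega f(x^*)$.*

**Proof.** In case (1), take $k=1$ and note that $\operatorname{cs}(t)\ge1$, with equality only at $t=0$. In case (2), (F1) and (F2) are immediate. Apply Theorem 2.1. ∎

With $\phi=0$ we have $u_n=P_Cx_n$, and these theorems give a fixed point of $T$. With $T=I$ they give a solution of (1.1).

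Condition (F3) cannot simply be omitted. A nontrivial translation of $X=C=\mathbb R$, which is CAT($-1$), satisfies (F1) and (F2) with $k=1$, $T=I$ and $\phi=0$, but $P_\Omega f$ has no fixed point. Our last theorem shows that the bound on $k$ is exact for every curvature and every admissible positive displacement.

**Theorem 2.4.** *Let $\kappa\in\mathbb R$ and $D>0$, with $D<\pi/(2\sqrt\kappa)$ if $\kappa>0$, and let $k\ge\operatorname{cs}(D)$. There are a compact convex set $X\subset M^3_\kappa$, of diameter less than $\pi/(2\sqrt\kappa)$ if $\kappa>0$, a closed convex disc $C\subset X$, and a $k$-Lipschitz mapping $f:C\to X$ with $d(x,f(x))=D$ on $C$, such that the following holds for $\phi=0$ and $T=I$.*

(1) *If $k=\operatorname{cs}(D)$, every point of $C$ is a fixed point of $P_\Omega f$.*

(2) *If $k>\operatorname{cs}(D)$, then $P_\Omega f$ has exactly one fixed point $o$. Yet for every $x_0\in C\setminus\{o\}$ and all parameters satisfying* (i)–(iii), *the sequence (2.1) fails to converge.*

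**Proof.** Use coordinates $(w,v)\in\mathbb C\times\mathbb R$ centered at a point $o$: gnomonic for $\kappa>0$, Cartesian for $\kappa=0$, and Beltrami–Klein for $\kappa<0$. Scale them so that the metric at $o$ is Euclidean. Segments are straight in these coordinates, and the nearest point projection onto the plane $\Pi=\{v=0\}$ is $(w,v)\mapsto(w,0)$.

Put $\zeta=1+i\varepsilon$. In case (1) take $\varepsilon=0$, and in case (2) take $\varepsilon>0$ with $|\zeta|\operatorname{cs}(D)<k$. For small $\rho>0$, let $C=\{(w,0):|w|\le\rho\}$, so that $\Omega=C$. Define $g:C\to C$ by

$$g(w)=\mu(w)\zeta w,\qquad\mu(w)=\frac{\rho}{\max\{\rho,|\zeta w|\}}\in\big[|\zeta|^{-1},1\big].$$

This is the Euclidean projection of $\zeta w$ onto the disc, so $g$ is $|\zeta|$-Lipschitz in the Euclidean metric.

Let $f(x)$ be the point with $v>0$ that lies on the normal to $\Pi$ through $g(x)$, at distance $D$ from $x$. Its distance $t(x)$ from $\Pi$ is determined by

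$$c(x,g(x))+\operatorname{cs}\big(d(x,g(x))\big)\,c(t(x))=c(D).$$

Thus $t(x)$ is a smooth function of $d(x,g(x))^2$. As $\rho\to0$, it tends uniformly to $D$ and has Lipschitz constant $O(\rho)$.

In normal coordinates over $\Pi$, the metric is $dt^2+\operatorname{cs}(t)^2ds_\Pi^2$. Hence $f$ has Lipschitz constant at most $|\zeta|\operatorname{cs}(D)+o(1)$ as $\rho\to0$. In case (1), $g=I$ and $t\equiv D$, so the bound is exactly $\operatorname{cs}(D)$. Let $X$ be the convex hull of $C\cup f(C)$; its diameter tends to $D$. We fix $\rho$ so small that $f$ is $k$-Lipschitz and the diameter condition holds.

By construction $P_\Omega f=g$. This proves (1), and shows that $o$ is the only fixed point in case (2).

In case (2), write $x_n=(w_n,v_n)$. Then $|w_n|\le\rho$ and $u_n=(w_n,0)$. Since segments are straight and the chart is bi-Lipschitz on $X$, the scheme gives

$$w_{n+1}=w_n+t_n(g(w_n)-w_n)=\big(1-t_n+t_n\mu(w_n)\zeta\big)w_n,$$

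where $t_n\in[0,1]$ and, by (ii), $\alpha_n/A\le t_n\le A\alpha_n$ for a constant $A$. Taking the real part of the multiplier, we get

$$|w_{n+1}|\ge(1-t_n)|w_n|+t_n\min\{|w_n|,\rho/|\zeta|\}.$$

So $|w_n|\ge\min\{|w_0|,\rho/|\zeta|\}>0$ for all $n$. The argument $\theta_n\in[0,\pi/2)$ of the multiplier satisfies

$$\frac{\varepsilon t_n}{|\zeta|}\le\tan\theta_n\le\varepsilon|\zeta|t_n.$$

By (i), $\theta_n\to0$ and $\sum\theta_n=\infty$. Thus $w_n/|w_n|$ accumulates at every point of the unit circle while $|w_n|$ stays away from $0$, and $\{x_n\}$ does not converge. ∎
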